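\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,esint,a4wide,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ii}{\mathrm{in}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ue}{\underline{\epsilon}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\cof}{cof}

\title[From plane stress to plane strain]{From plane stress to plane strain: thickness dependence of the energy of Volterra defects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the elastic energy per unit thickness of a traction-free isotropic prism threaded by edge dislocations and wedge disclinations. This energy tends to the plane stress value for thin prisms and to the plane strain value for thick ones. We prove that it is strictly increasing in between, for every cross-section and every nontrivial system of defects, if Poisson's ratio satisfies $-3/5\le\nu<1/2$ and $\nu\neq0$. For every $\nu\in(-1,-4/5]$, we construct a cross-section with circular cores and a single edge dislocation for which monotonicity fails.
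\end{abstract}

\maketitle

\section{Introduction}
Volterra \cite{V} conceived his distortions for a hollow cylinder of finite height, but their energy is usually computed in two dimensions, through the Airy potential and the conditions of Michell \cite{M}. There are two ways of doing so. Plane strain describes a body that is very thick, or whose ends are held by suitable normal tractions. Plane stress describes a very thin body. An actual specimen with free ends lies somewhere between the two.

A variational treatment of the plane strain problem has been given by Cesana, Fabbrini, and Morandotti \cite{CFM}, following \cite{CDLM}; see also \cite{FCLM}. Let $\Omega_\varepsilon$ be a planar domain from which $N$ cores of radius $\varepsilon$ have been removed, and let $\Phi\in\R^{3N}$ encode the Frank angles and the Burgers vectors. It is shown in \cite{CFM} that the stored energy is
\[
W_\infty=\frac{E}{2(1-\nu^2)}\langle\mathcal M^{-1}\Phi,\Phi\rangle,
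\]
where $E$ is Young's modulus, $\nu$ is Poisson's ratio, and $\mathcal M$ is a positive definite matrix obtained from cell problems that involve only the geometry. The existence proof in \cite{CFM} passes through a three-dimensional minimum problem on the prism $\Omega_\varepsilon\times(0,1)$.

In this paper, we let the height of that prism vary. The minimal energy per unit thickness of $\Omega_\varepsilon\times(0,h)$ is a quadratic form $W(h)=\frac12\langle\mathcal S(h)\Phi,\Phi\rangle$, and the matrix $\mathcal S(h)$ joins $E\mathcal M^{-1}$ to $\frac{E}{1-\nu^2}\mathcal M^{-1}$ as $h$ runs from $0$ to $\infty$. We ask whether the passage is monotone: \emph{does a thicker body always store more energy per unit thickness?} Cutting a prism into equal slices shows that $W(jh)\ge W(h)$ for every positive integer $j$, but does not compare nearby thicknesses.

Finite thickness effects have a long history. We mention the work of Eshelby and Stroh \cite{ES} on dislocations in plates, the fields of dislocations and disclinations normal to a plate computed by Kolesnikova and Romanov \cite{KR}, the solutions for a circular hole by Sternberg and Sadowsky \cite{SS} and by Folias and Wang \cite{FW}, and the analysis of cracks within a first-order plate theory in \cite{CKH}. These works treat particular geometries. We are not aware of an earlier monotonicity theorem for general cross-sections, or of a counterexample.

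Our main result, Theorem~\ref{main}, shows that the answer depends on the material. If $-3/5\le\nu<1/2$ and $\nu\ne0$, then
\[
\mathcal S'(h)\ \text{is positive definite for every $h>0$ and every $\Omega_\varepsilon$.}
\]
This covers all materials with positive Poisson's ratio, and it holds for any Lipschitz cross-section and any planar incompatible strain. If instead $\nu\le-4/5$, there is a domain $\Omega_\varepsilon$, containing a single edge dislocation, for which $W$ decreases on some interval. Isotropic materials with such Poisson's ratios exist as composites \cite{Mi}. We do not decide the range $-4/5<\nu<-3/5$.

For the positive result, we expand the stress in a Fourier series along the axis, a device that goes back to Filon \cite{F}. Each mode contributes a term to $W'(h)$, and these terms have no evident sign. However, all modes respond to the same warping of the free ends. This gives an identity between consecutive modes, which allows us to compensate the negative terms in a telescoping sum. For the counterexample, we design a thin-walled wheel in which the Poisson effect resonates with one axial wavelength.

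Section~\ref{prel} contains the formulation of the problem and its two planar limits. Section~\ref{results} contains the main theorem and its proof. A lemma on thin walls is proved in the Appendix.

\section{Preliminaries}\label{prel}
Let $\omega\subset\R^2$ be a bounded, connected, open set with Lipschitz boundary, and let $Y_h\coloneqq\omega\times(0,h)$. Points of $Y_h$ are written $(x,x_3)$. We work in linearized elasticity, so buckling is excluded. The elasticity tensor is given by
\[
E\,\C^{-1}\sigma=(1+\nu)\sigma-\nu(\tr\sigma)I,\qquad \sigma\in\R^{3\times3}_{\sym},\quad E>0,\quad \nu\in(-1,1/2).
\]
An underline denotes the completion by zeros of a $2\times2$ matrix to a $3\times3$ matrix, and $\|\cdot\|$ is the norm of $L^2(\omega)$.

\subsection{The energy of a prism}
Given $\epsilon\in L^2(\omega;\R^{2\times2}_{\sym})$, we set $e(u)\coloneqq\nabla^{\sym}u+\ue$ and
\begin{equation}\label{primal}
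W(h)\coloneqq\min\bigg\{\frac1{2h}\int_{Y_h}\C e(u):e(u)\ :\ u\in H^1(Y_h;\R^3)\bigg\}.
\end{equation}
By Korn's inequality, a minimizer exists and is unique up to rigid motions. Adding a planar symmetrized gradient to $\epsilon$ does not change $W$.

Let $\Sigma_h$ be the space of fields in $L^2(Y_h;\R^{3\times3}_{\sym})$ whose extension by zero is divergence-free in $\R^3$. It is the orthogonal complement of the symmetrized gradients. The complementary energy principle reads
\begin{equation}\label{dual}
W(h)=\max_{\sigma\in\Sigma_h}\mathcal D_h(\sigma),\qquad
\mathcal D_h(\sigma)\coloneqq\frac1h\int_{Y_h}\Big(\sigma:\ue-\frac12\C^{-1}\sigma:\sigma\Big),
\end{equation}
and the unique maximizer is the stress $\C e(u)$ of a minimizer $u$.

\subsection{Planar energies and Volterra defects}
Let $\Sigma^0$ be the space of fields in $L^2(\omega;\R^{2\times2}_{\sym})$ whose extension by zero is divergence-free in $\R^2$, and let $\epsilon^\circ$ be the orthogonal projection of $\epsilon$ onto $\Sigma^0$. Thus $\epsilon^\circ=0$ if and only if $\epsilon$ is a symmetrized gradient. For $S\in\Sigma^0$, the Fourier transform $\widehat S(\zeta)$ is a multiple of $\zeta^\perp\otimes\zeta^\perp$, so that $\|S\|=\|\tr S\|$. The complementary energies of $S$ in plane stress and in plane strain are therefore $\frac1{2E}\|S\|^2$ and $\frac{1-\nu^2}{2E}\|S\|^2$. By the planar analogue of \eqref{dual}, the corresponding minimal energies are
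\begin{equation}\label{planar}
W_0\coloneqq\frac E2\|\epsilon^\circ\|^2\qquad\text{and}\qquad W_\infty\coloneqq\frac{E}{2(1-\nu^2)}\|\epsilon^\circ\|^2 .
\end{equation}

In the setting of \cite{CFM}, the cross-section is $\Omega_\varepsilon=\Omega\setminus\bigcup_{i=1}^N\overline B_\varepsilon(\xi^i)$, where $\Omega$ is smooth and simply connected and the closed cores are disjoint and contained in $\Omega$. The strain $\epsilon=\epsilon^\ii$ is smooth in $\R^2\setminus\{\xi^1,\dots,\xi^N\}$ and solves
\[
\inc\epsilon^\ii=-\sum_{i=1}^N\big[(b^i\times\nabla)\delta_{\xi^i}+s^i\delta_{\xi^i}\big].
\]
We allow each core to carry a Burgers vector $b^i$, a Frank angle $s^i$, both, or neither. By \cite[Proposition~3.2]{CFM}, in the form given in \cite[Theorem~2.2]{FCLM},
\[
\|\epsilon^\circ\|^2=\langle\mathcal M^{-1}\Phi,\Phi\rangle,\qquad
\Phi\coloneqq\big(s^i,\ s^i\xi^i_1+b^i_2,\ s^i\xi^i_2-b^i_1\big)_{i=1}^N .
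\]
Since $\epsilon^\circ$ is linear in $\Phi$, we have $W(h)=\frac12\langle\mathcal S(h)\Phi,\Phi\rangle$ for a symmetric matrix $\mathcal S(h)$.

\subsection{Thin and thick prisms}
The limits in the next statement are classical. We include a proof because we need strict inequalities.

\begin{proposition}\label{limits}
Let $\nu\neq0$ and $\epsilon^\circ\ne0$. Then $W_0<W(h)<W_\infty$ for every $h>0$, and $W(h)\to W_0$ as $h\to0$. Moreover, if $d$ is the diameter of $\omega$, then
\begin{equation}\label{rate}
W(h)\ge\frac{W_0}{1-\nu^2+C\nu^2d/h}
\end{equation}
with an absolute constant $C$. In particular, $W(h)\to W_\infty$ as $h\to\infty$.
\end{proposition}
\begin{proof}
Planar displacements give $W(h)\le W_\infty$. If equality held, the plane strain stress would belong to $\Sigma_h$. This stress is independent of $x_3$, its planar part is $S=\frac{E}{1-\nu^2}\epsilon^\circ$, and $\sigma_{33}=\nu\tr S$. The condition on the ends would force $\tr S=0$, and hence $S=0$, a contradiction.

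Testing \eqref{primal} with $(u_1(x),u_2(x),x_3g(x))$, with $g$ smooth, produces transverse shear strains of order $h$. Letting $h\to0$ and then optimizing gives $\limsup_{h\to0}W(h)\le W_0$.

For the lower bounds, assume that $0\in\omega$, and take $S\in\Sigma^0$ and $\chi\in C_c^\infty(0,h)$. Since $\Div(\frac12|x|^2S)=Sx$ and $\dive(Sx)=\tr S$ in $\mathcal D'(\R^2)$, the field
\[
\sigma=\begin{pmatrix}S+\frac\nu2\chi''(x_3)|x|^2S&-\nu\chi'(x_3)Sx\\ -\nu\chi'(x_3)(Sx)^\top&\nu\chi(x_3)\tr S\end{pmatrix}
\]
belongs to $\Sigma_h$. As $\chi''$ has zero mean, we find
\[
\mathcal D_h(\sigma)\ge\int_\omega S:\epsilon-\frac{\|S\|^2}{2E}\bigg(1+\nu^2\fint_0^h\Big[\chi^2-2\chi+C\big(d^2|\chi'|^2+d^2|\chi\chi''|+d^4|\chi''|^2\big)\Big]\bigg).
\]
Choosing $S=E\epsilon^\circ$ and a small multiple of a nonnegative $\chi\not\equiv0$ gives $W(h)>W_0$. If $h\ge4d$, choose a cutoff $\chi$ that equals $1$ on $(d,h-d)$ and varies on the scale $d$. Optimizing over multiples of $\epsilon^\circ$ gives \eqref{rate}. If $h<4d$, then \eqref{rate} follows from $W(h)>W_0$, provided that $C\ge4$.
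\end{proof}

\begin{remark}
The three-dimensional minimum in Step~1 of the proof of \cite[Theorem~3.3]{CFM} is $W(1)$, and Step~2 of that proof identifies it with $W_\infty$. By Proposition~\ref{limits}, these two numbers differ unless $\nu=0$ or $\Phi=0$. The planar equilibrium equations of \cite{CFM} are not affected, since they follow by minimizing over planar displacements.
\end{remark}

\section{Main results}\label{results}
If $\nu=0$ or $\epsilon^\circ=0$, then $W$ is constant. The remaining cases are the subject of our main theorem.

\begin{theorem}\label{main}
Let $W$ be defined by \eqref{primal}.
\begin{enumerate}
\item[(I)] Let $-3/5\le\nu<1/2$ and $\nu\ne0$. For every $\omega$, and every $\epsilon$ that is not a symmetrized gradient, $W$ is real analytic and
\[
W'(h)>0\qquad\text{for every $h>0$.}
\]
Thus $W$ is a bijection from $(0,\infty)$ onto $(W_0,W_\infty)$. In particular, for every $\Omega_\varepsilon$ the matrix $\mathcal S(h)$ increases strictly from $E\mathcal M^{-1}$ to $\frac{E}{1-\nu^2}\mathcal M^{-1}$.
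\item[(II)] Let $-1<\nu\le-4/5$. There exist a smooth convex domain $\Omega$, finitely many cores of equal radius $\varepsilon$, and thicknesses $h_1<h_2$ with the following property. If one of the cores carries a suitable edge dislocation and the others carry no defect, then the prisms over $\Omega_\varepsilon$ satisfy
\[
W(h_1)>W(h_2).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is divided among the subsections below.

(I) In Section~\ref{modes} we express $W'(h)$ through the axial Fourier modes of the stress (Proposition~\ref{derivative}) and relate consecutive modes (Proposition~\ref{consecutive}). Positivity is proved in Proposition~\ref{positive}. The limits are those of Proposition~\ref{limits}.

(II) In Section~\ref{oned} we exhibit a one-dimensional minimum problem whose value is not monotone (Proposition~\ref{model}). In Section~\ref{wheel} we realize it by a thin-walled structure (Proposition~\ref{membrane}), and then by a domain with circular cores (Proposition~\ref{cores}).
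\end{proof}

\begin{remark}
The proof of $W'\ge0$ in (I) is unchanged if $\ue$ also has a nonzero entry $\epsilon_{33}(x)$. It therefore applies to thermal stresses caused by a temperature that is independent of $x_3$. It also applies to edge loads. Indeed, suppose that a planar stress $S^*\in L^2$ balances in-plane tractions that are uniform through the thickness. The compliance per unit thickness is then $\int_\omega\C^{-1}\underline S^*:\underline S^*-2W(h)$, where $W$ is computed with $-\C^{-1}\underline S^*$ in place of $\ue$. For $\nu\ge-3/5$, this compliance is nonincreasing in $h$.
\end{remark}

\subsection{Axial modes and monotonicity}\label{modes}
Let $S$, $T$, and $P$ be square-integrable on $\omega$, with values in $\R^{2\times2}_{\sym}$, $\R^2$, and $\R$, respectively. We identify the triple $Z=(S,T,P)$ with the matrix $\big(\begin{smallmatrix}S&T\\T^\top&P\end{smallmatrix}\big)$ and use the scalar product $(Z,\widetilde Z)\coloneqq\int_\omega\C^{-1}Z:\widetilde Z$. We call $Z$ \emph{balanced at frequency} $q>0$ if its extension by zero satisfies
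\begin{equation}\label{balanced}
\Div S+qT=0,\qquad \dive T-qP=0\qquad\text{in $\mathcal D'(\R^2)$.}
\end{equation}
In that case, $Z^r\coloneqq(r^2S,rT,P)$ is balanced at frequency $rq$ for every $r>0$. We have
\begin{equation}\label{ABC}
(Z^r,Z^r)=A+Br^2+Cr^4,
\end{equation}
where
\[
EA=\|P\|^2,\quad EB=2(1+\nu)\|T\|^2-2\nu\int_\omega P\tr S,\quad EC=(1+\nu)\|S\|^2-\nu\|\tr S\|^2 .
\]
The following estimate uses the Fourier transform in the manner of compensated compactness \cite{T}. It is the reason why the geometry of $\omega$ plays no role.

\begin{lemma}\label{cone}
If $Z$ is balanced, then $A,C\ge0$ and $B\ge-2|\nu|\sqrt{AC}$. Moreover, $A=C=0$ only if $Z=0$.
\end{lemma}
\begin{proof}
Take Fourier transforms in $\R^2$ and, at each $\zeta\ne0$, use the orthonormal basis $(\zeta/|\zeta|,\zeta^\perp/|\zeta|)$. By \eqref{balanced}, $i|\zeta|\widehat S_{11}=-q\widehat T_1$ and $i|\zeta|\widehat T_1=q\widehat P$. Hence $\widehat P\,\overline{\widehat S_{11}}=|\widehat T_1|^2$. Let $U\coloneqq\widehat S_{22}-\nu\widehat S_{11}$, so that $\tr\widehat S=(1+\nu)\widehat S_{11}+U$. Then
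\begin{align*}
(1+\nu)|\widehat S|^2-\nu|\tr\widehat S|^2&=(1-\nu^2)|\widehat S_{11}|^2+2(1+\nu)|\widehat S_{12}|^2+|U|^2\ge|U|^2,\\
2(1+\nu)|\widehat T|^2-2\nu\operatorname{Re}\big(\widehat P\,\overline{\tr\widehat S}\big)&\ge2(1-\nu^2)|\widehat T_1|^2-2|\nu||\widehat P||U|\ge-2|\nu||\widehat P||U| .
\end{align*}
The inequality follows from Plancherel's theorem and the Cauchy--Schwarz inequality. If $A=C=0$, then $P=0$ and $S=0$, and \eqref{balanced} gives $T=0$.
\end{proof}

Fix $h$, let $k\coloneqq2\pi/h$, and let $\sigma=\C e(u)$ be the maximizer in \eqref{dual}. By uniqueness, $\sigma$ is invariant under reflection in the plane $x_3=h/2$. It therefore has an $L^2$ expansion
\begin{equation}\label{series}
\sigma=\sum_{n\ge0}\begin{pmatrix}S_n\cos nkx_3&T_n\sin nkx_3\\T_n^\top\sin nkx_3&P_n\cos nkx_3\end{pmatrix},\qquad T_0\coloneqq0 .
\end{equation}
Let $n\ge1$. Testing $\sigma\in\Sigma_h$ with $(\varphi(x)\cos nkx_3,0)$ and $(0,\varphi_3(x)\sin nkx_3)$ shows that $Z_n\coloneqq(S_n,T_n,P_n)$ is balanced at frequency $nk$. We denote its coefficients in \eqref{ABC} by $A_n,B_n,C_n$, and set $\lambda_n\coloneqq(Z_n,Z_n)=A_n+B_n+C_n$. All four sequences are absolutely summable.

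\begin{proposition}\label{derivative}
The function $W$ is real analytic, and $\displaystyle hW'(h)=\frac12\sum_{n\ge1}(B_n+2C_n)$.
\end{proposition}
\begin{proof}
Let $\tau\in\Sigma_h$ have blocks $(S,T,P)$, which now depend on $x_3$, and let $\bar S$ be the mean of $S$ over $(0,h)$. Testing with planar displacements gives $\bar S\in\Sigma^0$. Hence
\[
L_r\tau(x,x_3)\coloneqq\big(\bar S+r^2(S-\bar S),\ rT,\ P\big)(x,rx_3)
\]
defines an isomorphism $L_r\colon\Sigma_h\to\Sigma_{h/r}$, which preserves the means of $S$ and $P$. It follows that
\[
W(h/r)=\max_{\tau\in\Sigma_h}\mathcal D_{h/r}(L_r\tau).
\]
On the fixed space $\Sigma_h$, this functional has a linear part that is independent of $r$, and a negative definite, coercive quadratic part that is polynomial in $r$. So the maximum is analytic in $r$, and its derivative at $r=1$ can be computed with the maximizer $\sigma$ held fixed. By \eqref{ABC} and \eqref{series},
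\[
\mathcal D_{h/r}(L_r\sigma)=W(h)-\frac14\sum_{n\ge1}\big[B_n(r^2-1)+C_n(r^4-1)\big].
\]
Differentiating at $r=1$ gives the formula.
\end{proof}

Lemma~\ref{cone} does not determine the sign of $B_n+2C_n$. The missing information is the following relation between different modes.

\begin{proposition}\label{consecutive}
Let $n\ge1$ and $r_n\coloneqq1+1/n$. Then $(Z_{n+1},Z_n^{r_n})=\lambda_n$. Consequently, for every $\theta\in\R$,
\begin{equation}\label{next}
\lambda_{n+1}\ge2\theta\lambda_n-\theta^2\big(A_n+B_nr_n^2+C_nr_n^4\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $g\coloneqq\frac1h\big(u_3(\cdot,h)-u_3(\cdot,0)\big)\in L^2(\omega)$. Let $Z=(S,T,P)$ be any triple balanced at frequency $jk$, with $j\ge1$ an integer, and consider
\[
\tau\coloneqq(S\cos jkx_3,\ T\sin jkx_3,\ P\cos jkx_3).
\]
This field is divergence-free in $\R^2\times(0,h)$, and $\tau\ee_3=P\ee_3$ on both ends. Integrating by parts, first against smooth displacements and then by density, we obtain $\int_{Y_h}\tau:\nabla^{\sym}u=h\int_\omega Pg$. On the other hand, $\nabla^{\sym}u=\C^{-1}\sigma-\ue$, and $\tau$ has zero mean in $x_3$. Thus the same integral equals $\frac h2(Z_j,Z)$, that is,
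\[
(Z_j,Z)=2\int_\omega Pg .
\]
We apply this with $j=n$ and $Z=Z_n$, and then with $j=n+1$ and $Z=Z_n^{r_n}$. In both cases the right-hand side is $2\int_\omega P_ng$, which proves the identity. Expanding the squared norm of $Z_{n+1}-\theta Z_n^{r_n}$ gives \eqref{next}.
\end{proof}

\begin{proposition}\label{positive}
If $0<|\nu|\le3/5$ and $\epsilon^\circ\neq0$, then $W'(h)>0$.
\end{proposition}
\begin{proof}
Let $\kappa_0=0$, and let $\kappa_n>0$ and $\theta_n$ be chosen as below. By \eqref{next},
\begin{equation}\label{telescope}
B_n+2C_n+\kappa_n\lambda_{n+1}-\kappa_{n-1}\lambda_n\ge\alpha_nA_n+\beta_nB_n+\gamma_nC_n\eqqcolon D_n,
\end{equation}
where
\begin{align*}
\alpha_n&=\kappa_n(2\theta_n-\theta_n^2)-\kappa_{n-1},\\
\beta_n&=1+\kappa_n(2\theta_n-\theta_n^2r_n^2)-\kappa_{n-1},\\
\gamma_n&=2+\kappa_n(2\theta_n-\theta_n^2r_n^4)-\kappa_{n-1}.
\end{align*}
Our choices, and the resulting bounds, are
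\[
\begin{array}{c|cc|ccc}
n&\kappa_n&\theta_n&\alpha_n\ge&0<\beta_n\le&\gamma_n\ge\\\hline
1&2/3&3/10&0.34&1.16&1.44\\
2&13/10&11/20&0.37&0.88&0.77\\
3&9/5&2/3&0.30&0.68&0.57\\
4&11/5&3/4&0.26&0.57&0.47\\
5&5/2&5/6&0.23&0.47&0.36\\
\ge6&n/2&n/(n+1)&0.43&0.65&0.50
\end{array}
\]
The first five rows are checked by substitution. The last one follows from
\[
\alpha_n=\frac12-\frac{n}{2(n+1)^2},\qquad\beta_n=\frac12+\frac1{n+1},\qquad\gamma_n=\frac12+\frac{n-1}{2n(n+1)} .
\]
In every row, $\alpha_n\gamma_n>\frac9{25}\beta_n^2$. By Lemma~\ref{cone},
\[
D_n\ge\alpha_nA_n-\tfrac65\beta_n\sqrt{A_nC_n}+\gamma_nC_n\ge0,
\]
and $D_n>0$ unless $Z_n=0$. Summing \eqref{telescope} gives
\[
\sum_{n=1}^j(B_n+2C_n)+\kappa_j\lambda_{j+1}\ge\sum_{n=1}^jD_n .
\]
Since $\sum_n\lambda_n<\infty$, we have $\liminf_{j}\kappa_j\lambda_{j+1}=0$. Hence $2hW'(h)\ge\sum_{n\ge1}D_n$.

If this last sum vanished, $\sigma$ would be independent of $x_3$. The condition on the ends would give $\sigma=\underline S_0$ with $S_0\in\Sigma^0$, and so $W(h)\le W_0$. This contradicts Proposition~\ref{limits}.
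\end{proof}

\subsection{A one-dimensional problem}\label{oned}
From now on, $-1<\nu\le-4/5$ and, without loss of generality, $E=1$. Let $p(a,b)\coloneqq a^2-2\nu ab+b^2$, which is a positive definite form. For $\mu>0$ and $X>0$, we define
\begin{equation}\label{J}
J(X)\coloneqq\min_{w\in H^2(0,X)}\fint_0^X\big[(1+\mu w)^2+p(w,w'')\big]\,\ud y .
\end{equation}
The minimizer is unique, smooth on $[0,X]$, and even about $X/2$.

\begin{proposition}\label{model}
There exist $\mu>0$ and $X_1<X_2$ such that $J(X_1)>J(X_2)$.
\end{proposition}
\begin{proof}
Let $\rho\coloneqq\sqrt{1+\mu^2}$ and $w=z-\mu/\rho^2$. The integrand in \eqref{J} becomes
\[
\rho^{-2}+2\nu\mu\rho^{-2}z''+\big[\rho^2z^2-2\nu zz''+(z'')^2\big].
\]
For $z$ even about $X/2$, write $z=\sum_{n\ge0}z_n\cos q_ny$ and $z''=\sum_{n\ge0}\zeta_n\cos q_ny$, with $q_n=2\pi n/X$. Two integrations by parts give $q_n^2z_n+\zeta_n=2\zeta_0$ for $n\ge1$. Apart from square summability, these are the only constraints on the coefficients. Now
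\[
\min\big\{\rho^2a^2-2\nu ab+b^2:\ q^2a+b=1\big\}=\frac{\rho^2-\nu^2}{q^4+2\nu q^2+\rho^2}.
\]
Set $c\coloneqq-\nu/\rho$ and $\varsigma\coloneqq4\pi^2/(\rho X^2)$. Minimizing mode by mode for fixed $\zeta_0$, we find that the least mean value of the square bracket is $(1-c^2)(1+2f_c(\varsigma))\zeta_0^2$, where
\[
f_c(\varsigma)\coloneqq\sum_{n\ge1}\frac1{1-2c\varsigma n^2+\varsigma^2n^4}.
\]
Minimizing in $\zeta_0$ then gives
\[
J(X)=\frac1{\rho^2}-\frac{\nu^2\mu^2}{\rho^4(1-c^2)\big(1+2f_c(\varsigma)\big)} .
\]
For $c=4/5$, the first three terms of the series give
\[
f_{4/5}(2/3)>\frac{45}{17}+\frac{45}{173}+\frac5{137}>2.94 .
\]
For $\varsigma=1/2$ and $n\ge4$, the denominator is at least $n^4/5$, so that
\[
f_{4/5}(1/2)<\frac{20}9+\frac59+\frac{20}{281}+\frac5{81}<2.92 .
\]
By continuity, $f_c(2/3)>f_c(1/2)$ for some $c\in(0,4/5)$. We choose $\mu>0$ so that $\rho=-\nu/c$, and let $X_1$ and $X_2$ correspond to $\varsigma=2/3$ and $\varsigma=1/2$.
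\end{proof}

We also need the dual form of \eqref{J}. If $w$ is the minimizer, let
\begin{equation}\label{psiphi}
\psi\coloneqq\frac{1+\mu w}{1-\nu^2},\qquad\phi\coloneqq\frac{\nu w-w''}{1-\nu^2}.
\end{equation}
The natural boundary conditions state that $\phi=\phi'=0$ at $0$ and $X$. The Euler--Lagrange equation reads $(1-\nu^2)(\phi''-\mu\psi)=w-\nu w''$, and testing its weak form with $w$ gives $J(X)=\fint_0^X(1+\mu w)$. Since $p(a-\nu b,\nu a-b)=(1-\nu^2)p(a,b)$, we obtain
\begin{equation}\label{Jdual}
\fint_0^X\big[2\psi-p(\psi,\nu\psi)-p(\phi''-\mu\psi,\phi)\big]\,\ud y=\frac{J(X)}{1-\nu^2}.
\end{equation}

\subsection{A cross-section with non-monotone energy}\label{wheel}
Fix $\mu$, $X_1$, and $X_2$ as in Proposition~\ref{model}. For a large integer $m$, let
\[
\eta\coloneqq\sin(\pi/m),\qquad\ell\coloneqq\sqrt\eta,\qquad\vartheta\coloneqq\arcsin(\mu\eta).
\]
The \emph{hub} $G$ is a closed regular $m$-gon, centered at the origin, with sides of length $2\cos\vartheta$ and outer unit normals $\mathbf n_1,\dots,\mathbf n_m$. We attach three kinds of \emph{bars} to it (see Figure~\ref{fig}):
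\begin{itemize}
\item two \emph{rafters} of length $1$ join the endpoints of the $j$-th side of $G$ to an exterior node $\mathsf p_j$, each making the angle $\vartheta$ with that side;
\item a radial \emph{spoke} of length $\ell$ joins $\mathsf p_j$ to the node $\mathsf q_j\coloneqq\mathsf p_j+\ell\mathbf n_j=R\mathbf n_j$;
\item a \emph{chord} of length $2L$, where $L\coloneqq R\eta$, joins $\mathsf q_j$ to $\mathsf q_{j+1}$.
\end{itemize}
The chords bound a closed regular polygon $O$. Its apothem exceeds the circumradius of $G$ by $\ell+O(\eta)$. Hence, for large $m$, the bars meet each other and $G$ only at their endpoints. Let $\Gamma$ be the union of the bars, and let $K\coloneqq G\cup\Gamma$. We set
\[
k\coloneqq(R\ell)^{-1/2},\qquad h_1\coloneqq X_1/k,\qquad h_2\coloneqq X_2/k .
\]
As $m\to\infty$, we have $L\to1$, $\ell\to0$, and $k\to0$. The arc length $s$ runs outward over $[0,1]$ on the rafters and over $[0,\ell]$ on the spokes, and it runs over $[-L,L]$ on the chords. The corresponding unit tangent is denoted by $t$.

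\begin{figure}[ht]
\begin{tikzpicture}[scale=1.05]
\filldraw[fill=gray!30] (22.5:1.5)--(67.5:1.5)--(112.5:1.5)--(157.5:1.5)--(202.5:1.5)--(247.5:1.5)--(292.5:1.5)--(337.5:1.5)--cycle;
\foreach \a in {0,45,...,315}{
\draw[thick] ({\a-22.5}:1.5)--(\a:1.7)--({\a+22.5}:1.5);
\draw[thick] (\a:1.7)--(\a:2.4)--({\a+45}:2.4);}
\node at (0,0) {$G$};
\node[below right] at (0:1.6) {\small$\mathsf p_j$};
\node[right] at (0:2.4) {\small$\mathsf q_j$};
\fill (22.5:1.85) circle (1.4pt) node[above] {\small$\xi$};
\draw[dashed] (22.5:1.85)--(22.5:3.1);
\end{tikzpicture}
\caption{The set $K$ (not to scale), the dislocation $\xi$, and its cut.}\label{fig}
\end{figure}

Let $\tau$ equal $1$ on the rafters, $2\mu\eta$ on the spokes, and $-\mu$ on the chords. These tensions are in equilibrium at the nodes $\mathsf p_j$ and $\mathsf q_j$. Every system of tensions with this property is a multiple of $\tau$, because three pairwise nonparallel bars meet at each node and the nodes are connected by bars.

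We place an edge dislocation at a point $\xi$ midway between a vertex of $G$ and the midpoint of the facing chord, with Burgers vector $b$ parallel to that chord. Away from the outward radial ray issuing from $\xi$, its strain is the symmetrized gradient of a smooth displacement that jumps by $\pm b$ across the ray. After subtracting the symmetrized gradient of a cutoff of this displacement, we may assume that both the displacement and the strain $\epsilon$ vanish near $G$. Write $\epsilon_{tt}\coloneqq\langle\epsilon t,t\rangle$. Integrating along the bars and using the equilibrium of $\tau$, we get $\int_\Gamma\tau\epsilon_{tt}=\pm\mu|b|$. We normalize $b$ so that
\begin{equation}\label{work}
\int_\Gamma\tau\,\epsilon_{tt}\,\ud s=2m .
\end{equation}

The product of a bar with $[0,h]$ is called a \emph{wall}. A \emph{wall displacement} is a continuous map $v\colon\Gamma\times[0,h]\to\R^3$ that is smooth on each wall and vanishes above the vertices of $G$. Its strains are
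\[
e_{ss}=\langle\partial_sv,t\rangle+\epsilon_{tt},\qquad e_{33}=\partial_3v_3,\qquad 2e_{s3}=\langle\partial_3v,t\rangle+\partial_sv_3,
\]
and we set
\[
\mathcal U_h(v)\coloneqq\frac1{1-\nu^2}\fint_0^h\!\int_\Gamma\big[p(e_{ss},-e_{33})+2(1-\nu)e_{s3}^2\big].
\]
A \emph{wall stress} is a triple of scalar functions $(S,T,P)$, smooth on each wall, such that
\begin{equation}\label{walleq}
\partial_sS+\partial_3T=\partial_sT+\partial_3P=0,\qquad T=P=0\ \text{ for $x_3\in\{0,h\}$,}
\end{equation}
and such that $\sum\pm(St+T\ee_3)=0$ above each $\mathsf p_j$ and $\mathsf q_j$. The sum runs over the incident bars, with the plus sign when $t$ points away from the node. We set
\[
\mathcal L_h(S,T,P)\coloneqq\fint_0^h\!\int_\Gamma\big[2S\epsilon_{tt}-p(S,P)-2(1+\nu)T^2\big].
\]

\begin{proposition}\label{membrane}
If $m$ is large enough, there exist a wall stress of height $h_1$ and a wall displacement of height $h_2$ such that $\mathcal L_{h_1}(S,T,P)>\mathcal U_{h_2}(v)$.
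\end{proposition}
\begin{proof}
Throughout the proof, $w,\psi,\phi,\chi$ and their derivatives are evaluated at $y=kx_3$.

\emph{Step 1 (the displacement).} A family of elongations of the bars is produced by planar displacements of the nodes, with $G$ fixed, if and only if it is orthogonal to $\tau$. By \eqref{work}, there is therefore a planar wall displacement $v^0$, independent of $x_3$, with $e_{ss}=1$ on the rafters and $e_{ss}=0$ on the other bars. Let $w$ be the minimizer for $J(X_2)$. We define $v$ by
\[
v-v^0=\begin{cases}(sRw\,\mathbf n_j,\ 0)&\text{on the rafters ending at $\mathsf p_j$,}\\
(Rw\,\mathbf n_j,\ -sRkw')&\text{on the $j$-th spoke,}\\
(w\,x,\ -w'/k)&\text{at the points $x$ of the chords.}\end{cases}
\]
This map is continuous because $R\ell k^2=1$. Its strains $(e_{ss},e_{33},2e_{s3})$ on the three kinds of bars are, in the same order,
\[
(1+\mu Lw,\ 0,\ ks\mu Lw'),\qquad(0,\ -(s/\ell)w'',\ 0),\qquad(w,\ -w'',\ ksw').
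\]
The total lengths of these bars are $2m$, $m\ell$, and $2mL$. Therefore
\begin{equation}\label{upper}
\lim_{m\to\infty}\frac{\mathcal U_{h_2}(v)}{2m}=\frac{J(X_2)}{1-\nu^2}.
\end{equation}

\emph{Step 2 (the stress).} Let $\psi$ and $\phi$ be given by \eqref{psiphi} for $X=X_1$, and let $\chi\in C_c^\infty(0,X_1)$. We define
\[
\begin{array}{l|lll}
&S&T&P\\\hline
\text{rafters}&\psi+k^2L(1-s)\phi''+\frac12k^2(1-s)^2\chi''\quad&kL\phi'+k(1-s)\chi'\quad&\chi\\[1mm]
\text{spokes}&2\mu\eta\psi-2k^2Ls\phi''&2kL\phi'&0\\[1mm]
\text{chords}&\phi''-\mu\psi+\frac12k^2(s^2-L^2)\phi''&-ks\phi'&\phi
\end{array}
\]
Conditions \eqref{walleq} follow by differentiation and from the boundary conditions on $\phi$. At each node, the spoke exerts a vertical force $\pm2kL\phi'$, which cancels those of the other two bars. The horizontal resultant is radial by symmetry. At $\mathsf p_j$ it equals $2\mu\eta\psi-2\psi\sin\vartheta=0$, and at $\mathsf q_j$ it equals
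\[
-2\eta(\phi''-\mu\psi)-(2\mu\eta\psi-2k^2L\ell\phi'')=0,
\]
since $k^2L\ell=\eta$. So $(S,T,P)$ is a wall stress.

The functions $\phi''$ and $\chi''$ have zero mean, and thus the mean of $S$ in $x_3$ is $\tau\fint\psi$. By \eqref{work},
\[
\lim_{m\to\infty}\frac{\mathcal L_{h_1}(S,T,P)}{2m}=\fint_0^{X_1}\big[2\psi-p(\psi,\chi)-p(\phi''-\mu\psi,\phi)\big]\,\ud y .
\]
By \eqref{Jdual}, the right-hand side tends to $J(X_1)/(1-\nu^2)$ as $\chi\to\nu\psi$ in $L^2$. We fix $\chi$ so that it exceeds $J(X_2)/(1-\nu^2)$, and conclude by \eqref{upper}.
\end{proof}

It remains to give the walls a positive width, and to replace the polygonal holes by circular cores. We write $K_\delta$ for the open $\delta$-neighborhood of $K$, and similarly for other sets.

\begin{proposition}\label{cores}
There is a domain $\Omega_\varepsilon$, with $\Omega$ smooth and convex and with one core centered at $\xi$, for which $W(h_1)>W(h_2)$.
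\end{proposition}
\begin{proof}
Fix $m$ as in Proposition~\ref{membrane}. By Lemma~\ref{thin}, there are a Lipschitz map $u^*\colon\R^3\to\R^3$ and a small $\delta>0$ such that
\begin{equation}\label{gap}
\inf_{u\in H^1(\R^3;\R^3)}\frac1{2h_1}\int_{K_\delta\times(0,h_1)}\C e(u):e(u)\ >\ \frac1{2h_2}\int_{K_{\delta'}\times(0,h_2)}\C e(u^*):e(u^*)
\end{equation}
holds with $\delta'=\delta$. By continuity, it also holds for some $\delta'>\delta$, which we fix. We may assume that $\xi\notin\overline{K_{\delta'}}$.

Choose a smooth convex domain $\Omega$ with $O_\delta\subset\Omega\subset O_{\delta'}$, and let $0<a<(\delta'-\delta)/3$. As centers of the cores, take all points of the lattice $\xi+a\mathbb Z^2$ that lie in $O$ at a distance greater than $\delta+a$ from $K$. These points include $\xi$. For $a/4<\varepsilon<a/2$, the closed cores are disjoint and contained in $\Omega$, and $K_\delta\subset\Omega_\varepsilon$. Hence $W(h_1)$ is at least the left-hand side of \eqref{gap}.

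To estimate $W(h_2)$, call a lattice square \emph{full} if its four vertices are centers of cores. By the choice of $a$, every point of $\Omega$ outside the full squares belongs to $K_{\delta'}$. On this part of $\Omega_\varepsilon$ we use the displacement $u^*$.

A full square, deprived of the disks of radius $a/4$ about its vertices, is simply connected, and there $\epsilon$ is smooth and satisfies $\inc\epsilon=0$. On each such set we use a smooth planar displacement $u$ with $e(u)=0$.

The resulting field is piecewise Lipschitz, with bounds independent of $\varepsilon$. In $\Omega_\varepsilon$, it can jump only across segments of length $r^2\coloneqq a-2\varepsilon$, centered at the midpoints of the sides of the full squares. We multiply it by a cutoff, with gradient $O(1/r)$, that vanishes within distance $r/2$ of these midpoints and equals $1$ beyond distance $r$. For small $r$, the product belongs to $H^1$. The region that has been modified consists of a fixed number of necks between nearly tangent disks, each of area $O(r^3)$. Its contribution to the energy is therefore $O(r)$.

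Thus $W(h_2)$ is at most the right-hand side of \eqref{gap} plus $O(r)$. It suffices to take $\varepsilon$ close to $a/2$.
\end{proof}

Since $W(h_1)$ and $W(h_2)$ are continuous in $\Phi$, the inequality persists if small nonzero defects are placed in all the other cores.

\section{Conclusions}
For $\nu\ge-3/5$, the energy of a traction-free prism passes monotonically from plane stress to plane strain, whatever its cross-section and its defects. When $\nu\ne0$, every value strictly between the two planar energies is attained at exactly one thickness. The counterexample shows that this is not a consequence of the positivity of the elastic energy alone. In the wheel, a stretching of the rim moves the spokes radially, and the spokes convert this motion into an axial strain of the rim. If $\nu$ is close to $-1$, the two strains combine into a dilation of little energy at one axial wavelength. The relaxation of the energy then depends on how this wavelength fits into the thickness.

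We have not optimized the constants $-3/5$ and $-4/5$. It remains open to determine exactly for which Poisson's ratios monotonicity holds for all cross-sections, and whether it holds for every $\nu$ when there is only one core.

\appendix
\section{Thin walls}
The following lemma is a membrane approximation of a familiar type; see \cite{BF,Z} for elasticity on thin structures. We prove the two inequalities that we need. The notation is that of Section~\ref{wheel}, with $m$ and $h$ fixed, and
\[
I_\delta(u)\coloneqq\frac1{2\delta h}\int_{K_\delta\times(0,h)}\C e(u):e(u).
\]

\begin{lemma}\label{thin}
\textup{(i)} For every wall displacement $v$, there is a Lipschitz map $u\colon\R^3\to\R^3$ such that $I_\delta(u)\to\mathcal U_h(v)$ as $\delta\to0$.

\textup{(ii)} For every wall stress $(S,T,P)$,
\[
\liminf_{\delta\to0}\ \inf_{u\in H^1(\R^3;\R^3)}I_\delta(u)\ge\mathcal L_h(S,T,P).
\]
\end{lemma}
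\begin{proof}
(i) Surround each bar, and each side of $G$, by a narrow closed rhombus having that segment as its long diagonal. We take the rhombi so narrow that they meet only at the endpoints of the segments, with positive angles between them. Set $u=0$ above $G$ and above the rhombi around its sides. Above the rhombus of a bar, set
\[
u=v(s,x_3)+\varkappa\,\mathbf b(s,x_3),
\]
where $\varkappa$ is the signed distance from the line of the bar. On the wall, the vector $\mathbf b$ determines the three components of $e(u)$ that involve the normal direction. We choose it to minimize $\C e(u):e(u)$. Then $\mathbf b$ is smooth, and the minimum is the plane stress density that appears in $\mathcal U_h(v)$.

The map $u$ is Lipschitz where it has been defined, and we extend it to a Lipschitz map on $\R^3$. The part of $K_\delta$ covered neither by $G$ nor by the rhombi has area $O(\delta^2)$. Since $\epsilon=0$ near $G$, the claim follows from the continuity of $e(u)$ on each rhombus.

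(ii) On the walls, let
\[
\sigma\coloneqq S\,t\otimes t+T(t\otimes\ee_3+\ee_3\otimes t)+P\,\ee_3\otimes\ee_3,
\]
and let $\mathsf m$ be the surface measure on $\Gamma\times(0,h)$ with density $\sigma$. By the definition of a wall stress, $F\coloneqq\Div\mathsf m$ is a line force with bounded density, carried by the vertical segments above the vertices of $G$. Consider the kernel
\[
\varrho_\delta(x)\coloneqq\frac{1}{2\pi\delta\sqrt{\delta^2-|x|^2}}\quad\text{for $|x|<\delta$,}\qquad\varrho_\delta(x)\coloneqq0\quad\text{otherwise.}
\]
Its integral along any line that meets the open disk $B_\delta(0)$ equals $1/(2\delta)$; this is Archimedes' theorem on the sphere. Define $\sigma_\delta\coloneqq2\delta\,\varrho_\delta*\mathsf m$, with convolution in the variable $x$ only. Then $\sigma_\delta$ is uniformly bounded and vanishes outside $\Gamma_\delta\times(0,h)$. On $\Gamma_\delta$, except within distance $O(\delta)$ of the endpoints of the bars, it equals $\sigma(s,x_3)+O(\delta)$. Hence
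\begin{equation}\label{conv}
\frac1{2\delta h}\int\big(2\sigma_\delta:\ue-\C^{-1}\sigma_\delta:\sigma_\delta\big)\longrightarrow\mathcal L_h(S,T,P).
\end{equation}

The force $\Div\sigma_\delta=2\delta\,\varrho_\delta*F$ vanishes outside $G_\delta\times(0,h)$ and is orthogonal to all infinitesimal rigid motions. Since $\|\varrho_\delta\|_{L^{6/5}}=C\delta^{-1/3}$, its norm in $L^{6/5}$ is $O(\delta^{2/3})$. The sets $G_\delta\times(0,h)$ are convex, have bounded diameter, and contain a fixed ball. The Korn inequality \cite{KO} and the Sobolev--Poincar\'e inequality therefore hold on them with uniform constants: the $L^6$ distance of $u$ from the rigid motions is at most $C\|\nabla^{\sym}u\|_{L^2}$. As $\epsilon=0$ on $G_\delta$ for small $\delta$, we obtain
\[
\bigg|\int\sigma_\delta:\nabla^{\sym}u\bigg|\le C\delta^{2/3}\|e(u)\|_{L^2(G_\delta\times(0,h))}\le C\delta^{7/6}I_\delta(u)^{1/2}.
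\]
Finally, $\C e:e\ge2\sigma_\delta:e-\C^{-1}\sigma_\delta:\sigma_\delta$ pointwise. Together with \eqref{conv}, this gives
\[
I_\delta(u)+C\delta^{1/6}I_\delta(u)^{1/2}\ge\mathcal L_h(S,T,P)-o(1)
\]
uniformly in $u$, which proves (ii).
\end{proof}

\end{document}
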